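# Multi-Agent Reinforcement Learning with Heterogeneous Unknown Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for collaborative learning usually require the agents' environments to be close or to share a representation. We ask whether it is enough that the agents have a good policy in common. Each of $M$ agents plays $T$ episodes of its own low-rank Markov decision process (MDP), with a fixed initial distribution and at most $A\le T$ actions per state. Each MDP belongs to a known finite class, but its features are unknown and may be unrelated to those of the other agents. Suppose that some policy in a known finite class is $\varepsilon$-optimal on average over the agents. We show that the minimax group regret is
$$\sqrt{AMT}+AM+\min\{\varepsilon MT,\;M\sqrt{AT}\},$$
up to factors polynomial in the rank, the horizon, and the logarithms of the class sizes and of $MT$. Our algorithm does not need to know $\varepsilon$, but it is not computationally efficient. If the bound on the number of actions is weakened to bounded coverability, the regret can be $\Omega(M\sqrt T)$ even when all agents share an optimal policy.

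## 1 Introduction

A group of learners can divide the cost of exploration when the experience of one is informative to the others. Do, Nguyen-Tang and Arora [2023] quantified this for linear contextual bandits whose parameters are within distance $\varepsilon$. Up to dimension and logarithmic factors, their group regret is $\sqrt{MT}+\min\{\varepsilon MT,M\sqrt T\}$. They asked for an extension to reinforcement learning (RL), and for an algorithm that does not know $\varepsilon$. In RL with large state spaces, these questions meet three difficulties.

- **Dissimilarity.** Agents can agree on what to do while having very different dynamics. Pooling their transitions then estimates a model that describes none of them.
- **Representation.** Each agent has only $T$ episodes from which to learn its own features. The resulting value errors are of order $T^{-1/2}$ and need not cancel across agents.
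- **Exploration.** A good policy may pass through states that an agent's fitted representation confuses with ordinary ones. Having every agent search for these states can consume the whole gain from collaboration.

In this work, we measure dissimilarity only by the loss of the best common policy, and we determine the minimax group regret for low-rank MDPs with unknown, agent-specific features.

**Motivating application.** Consider hospitals that choose among treatment protocols. One protocol may be nearly optimal everywhere, although the hidden factors that drive outcomes differ between sites. Can the hospitals find it as quickly as if their patients came from one population?

**Contributions.** The following statements concern the model of Section 3. They omit factors polynomial in the rank, the horizon and logarithms.

- First, we give an algorithm whose regret against the best common policy is $\sqrt{AMT}+AM$, however different the agents' MDPs are (Theorem 4.1).
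- Second, we attain the rate in the abstract without knowing $\varepsilon$ (Theorem 4.2).
- Third, we show that each of its terms is necessary (Theorem 4.3).
- Finally, we show that bounded coverability, which suffices for $\sqrt T$ regret with one agent, does not suffice for a gain from a common optimal policy (Theorem 4.4).

The main new ingredient is a randomized *audit*. Each agent explores for a random, heavy-tailed number of episodes. A short total exploration then certifies that the group's average value estimate has little bias, although most agents cannot certify their own.

## 2 Related work

The closest results assume that the environments are nearly equal. Zhang and Wang [2021] treat tabular MDPs, and Dubey and Pentland [2021] treat linear MDPs with known features. Labbi et al. [2025] compete with the best common policy in tabular MDPs, with an extra term proportional to the distance between the models. For MDPs within distance $\xi$ of one linear MDP, the bound of Liang et al. [2026] contains a term $\xi dH^2MT$. These two algorithms are efficient, and the latter allows arbitrary initial states. Ours has neither property, but it needs no closeness and no known features.

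Multi-task results for low-rank MDPs assume a shared representation [Cheng et al., 2022, Agarwal et al., 2023]. For tabular latent MDPs with the identity revealed after each episode, the bounds of Kwon et al. [2021] and Zhou et al. [2023] scale as $M\sqrt T$ in our notation, against history-dependent policies.

We borrow several tools:

- policy elimination [Dudík et al., 2011];
- doubly robust evaluation [Kallus and Uehara, 2020] and smoothed importance weights [Kocák et al., 2014];
- likelihood methods for low-rank models [Agarwal et al., 2020, Liu et al., 2022];
- threshold sampling [Duffield et al., 2005] and randomized effort [Rhee and Glynn, 2015], which the audit combines.

The lower bound builds on combination locks with rich observations [Krishnamurthy et al., 2016, Sekhari et al., 2021].

## 3 Preliminaries

**Multi-agent low-rank MDPs.** The state space is finite but arbitrarily large, with layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_{H+1}$. An agent-specific initial distribution is represented by an extra first step. Each nonterminal state $s$ has a known decision set $\mathcal D(s)$. For $s\in\mathcal S_h$ and $a\in\mathcal D(s)$, a *model* $P$ specifies a finitely supported law $P(\cdot\mid s,a)$ of the reward and next state in $[0,1]\times\mathcal S_{h+1}$. It has *rank at most $d$* if, for each $h$, its next-state distributions span a space of dimension at most $d$.

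**Assumption 3.1.**

1. **Decision sets:** $|\mathcal D(s)|\le A$ for all $s$.
2. **Realizability:** each agent's model $P_m$ lies in a known finite class $\mathcal M$ of models of rank at most $d$.

This is the model-based assumption of Agarwal et al. [2020], made for each agent separately.

**Regret.** In round $t\in[T]$, each agent $m$ plays one episode with a policy $\pi_{m,t}$, which may depend on all agents' earlier episodes. Let $V_m^\pi$ be the expected return of $\pi$ in $P_m$, and let $V_m^\star$ be its maximum over all policies. The group regret is
$$\mathcal R(M,T)=\sum_{t=1}^T\sum_{m=1}^M\big(V_m^\star-V_m^{\pi_{m,t}}\big).$$

**Definition 3.1** ($\varepsilon$-instance). *Let $\Pi$ be a known finite class of deterministic Markov policies. The models $P_1,\dots,P_m,\dots,P_M$ form an $\varepsilon$-instance if*
$$\min_{\pi\in\Pi}\frac1M\sum_m(V_m^\star-V_m^\pi)\le\varepsilon .$$

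**Remark 3.1.** One can always take $\Pi=\Pi_{\mathcal M}$, which contains one optimal policy for each model in $\mathcal M$. If the agents' one-step laws are pairwise within total variation $\xi$, their values differ by at most $H^2\xi$. They then form a $2H^2\xi$-instance, so Definition 3.1 is weaker than closeness of the models.

**Notation.** We write $\bar V^\pi=\frac1M\sum_mV_m^\pi$. The law of an episode is $P^\pi$, and $\mu_P^\pi(s)$ is the probability of visiting $s$. Unrestricted sums over $s$ cover layers $1$ to $H$. The squared Hellinger distance is $\mathrm{Hel}^2(p,q)=\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2$. We fix
$$\delta=(2dHAMT)^{-2},\quad \iota=\log\frac{2|\Pi||\mathcal M|}{\delta},\quad \kappa=2200\,d^4H^6\iota^2,\quad \lambda=2\cdot10^4\,dH^2\iota .$$

## 4 Main Results

We describe the algorithm in Section 4.1 and the lower bounds in Section 4.2. The proofs are in the appendices. In the algorithm and its lemmas, rewards are divided by $H$, so that values lie in $[0,1]$. The theorems use the original scale.

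**Algorithm 1** Audit-Elim

Set $\Pi_1=\Pi$. For phases $k=1,2,\dots$, until round $T$:

1. Set $\eta=2^{-k}$, $\gamma=\eta/A$ and $\mathcal B=\Pi_k$.
2. While $\mathcal B\ne\emptyset$, and at most $R=\lfloor\log_2|\Pi|\rfloor+1$ times, run the following *pass*. Let $p$ be uniform on $\mathcal B$. Except while exploring, each agent draws a fresh policy from $p$ for each episode.
   - **Fit.** Each agent plays $\lceil\iota/\eta\rceil$ episodes and computes from them a maximum likelihood model $\hat P_m\in\mathcal M$.
   - **Audit.** This step lasts $H\lceil\kappa A/\eta\rceil$ rounds. Agent $m$ draws $u_m$ uniformly from $[0,M\eta]$ and sets $v_m=\max\{u_m,\eta\}$. It runs Explore (Lemma 4.2) with $J=\lceil\kappa A/v_m\rceil$ and obtains $\tilde P_m$.
   - **Evaluate.** Each agent plays $\lceil A/(M\eta^2)\rceil$ episodes. Let $\bar Y^\pi$ be the average of the estimate (2) over all of these episodes.
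   - **Certify.** Let $Z^\pi$ be the score (4) of the numbers $\tilde x_m=\Delta_m^\pi(\tilde P_m,\hat P_m)$ defined in (3). For each $\pi\in\mathcal B$ with $Z^\pi\le97H\iota M\eta$ and $\sum_mG_m^\pi\le4dHA\iota M$, record $\bar Y^\pi$ and remove $\pi$ from $\mathcal B$.
3. Form $\Pi_{k+1}$ by deleting the policies whose recorded estimate is more than $2\lambda\eta$ below the largest one recorded in this phase.

### 4.1 Audit-Elim Algorithm

Fix a pass and an agent, and drop the index $m$. Let $\hat\mu^\pi$ and $\hat V^\pi(\cdot)$ be the visiting probabilities and value function of $\pi$ in $\hat P$. To evaluate $\pi$ at $s$, we use only those policies that take the same action and are predicted to reach $s$ at least as often:
$$\mathcal N^\pi(s)=\{\sigma\in\mathcal B:\ \sigma(s)=\pi(s),\ \hat\mu^\sigma(s)\ge\hat\mu^\pi(s)\}.$$
With the convention $0/0=0$, define
$$w^\pi(\sigma,s)=\frac{\mathbb 1[\sigma\in\mathcal N^\pi(s)]}{p(\mathcal N^\pi(s))+\gamma}\cdot\frac{\hat\mu^\pi(s)}{\hat\mu^\sigma(s)},\qquad G^\pi=\sum_s\frac{\hat\mu^\pi(s)}{p(\mathcal N^\pi(s))+\gamma}.\tag{1}$$
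An episode played with $\sigma\sim p$ gives the estimate
$$Y^\pi=\hat V^\pi(s_1)+\sum_{h=1}^Hw^\pi(\sigma,s_h)\big(r_h+\hat V^\pi(s_{h+1})-\hat V^\pi(s_h)\big).\tag{2}$$
Its bias is controlled by the discrepancy
$$\Delta^\pi(Q,Q')=\mathrm{Hel}^2(Q^\pi,Q'^\pi)+\sum_s\mathbb E_{\sigma\sim p}\Big[w^\pi(\sigma,s)\Big(\sqrt{\mu_Q^\sigma(s)}-\sqrt{\mu_{Q'}^\sigma(s)}\Big)^2\Big].\tag{3}$$
The weights in (3) always come from $\hat P$, so $\sqrt{\Delta^\pi}$ satisfies the triangle inequality.

**Lemma 4.1** (Second-order bias). *Let $P$ be the true model, let $\hat P\in\mathcal M$ be fixed, and write $\Delta^\pi=\Delta^\pi(P,\hat P)$. For every $\pi\in\mathcal B$,*
$$|\mathbb EY^\pi-V^\pi|\le10H\Delta^\pi+\gamma G^\pi,\qquad \mathrm{Var}(Y^\pi)\le2H(G^\pi+\Delta^\pi/\gamma).$$
*If $\eta\ge1/T$, then also*
$$\mathbb E_{\pi\sim p}G^\pi\le dHA\iota,\qquad \mathbb E_{\pi\sim p}\Delta^\pi\le2H\iota\,\mathbb E_{\pi\sim p}\mathrm{Hel}^2(P^\pi,\hat P^\pi).$$

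Thus, for most policies, the bias is of the order of the *squared* model error. The best policy may be an exception, so the algorithm must find out which estimates it can trust. The next lemma lets one agent measure its discrepancies for all policies at once.

**Lemma 4.2** (Uniform estimation). *For $J\le T$, a single-agent routine Explore uses $HJ$ episodes and returns $\tilde P\in\mathcal M$ such that, with probability at least $1-\delta$,*
$$\rho(P,\tilde P):=\max_{\pi\in\Pi}\mathrm{Hel}^2(P^\pi,\tilde P^\pi)+\sum_s\max_{\pi\in\Pi}\Big(\sqrt{\mu_P^\pi(s)}-\sqrt{\mu_{\tilde P}^\pi(s)}\Big)^2\le\frac{\kappa A}{J}.$$

The choice of $\mathcal N^\pi(s)$ ensures $\mathbb E_{\sigma\sim p}w^\pi(\sigma,s)\le1$, and hence $\Delta^\pi(P,\tilde P)\le\rho(P,\tilde P)$.

Running Explore to accuracy $\eta$ at every agent would cost order $AM/\eta$ episodes, which is no better than learning independently. Random thresholds remove the factor $M$.

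**Lemma 4.3** (Audit). *Fix $x_1,\dots,x_M\ge0$ and $\eta>0$. Let the $u_m$ be independent and uniform on $[0,M\eta]$, and let $v_m=\max\{u_m,\eta\}$. Then $\mathbb E\sum_m1/v_m=(1+\log M)/\eta$. With probability at least $1-2e^{-\iota}$, for all $\tilde x_m\ge0$ with $|\sqrt{\tilde x_m}-\sqrt{x_m}|\le\sqrt{v_m}$, the score*
$$Z=\sum_m\max\{\tilde x_m,M\eta\}\,\mathbb 1[\tilde x_m\ge4v_m]\tag{4}$$
*satisfies*
$$Z\le6\sum_mx_m+\iota M\eta,\qquad \sum_mx_m\le18Z+27\iota M\eta .$$

Together, the lemmas show that each pass accurately evaluates at least half of the remaining policies. This gives our first theorem.

**Theorem 4.1.** *Under Assumption 3.1, on every $\varepsilon$-instance, Algorithm 1 satisfies*
$$\mathbb E[\mathcal R(M,T)]\le\varepsilon MT+Cd^5H^{10}\iota^5\big(\sqrt{AMT}+AM\big),$$
*where $C$ is an absolute constant.*

The coefficient of $\varepsilon MT$ is one, and no distance between the models appears. We have not optimized the polynomial factor. Taking $M=1$ and $\Pi=\Pi_{\mathcal M}$ gives the independent-learning baseline, whose group regret is of order $M\sqrt{AT}$ for $T\ge A$.

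**Communication protocol.** The agents contact the server once per pass, which is $O(\log(2|\Pi|)\log(2T))$ times in total. The messages are indexed by policies and can be large.

A second use of the audit decides when collaboration should stop.

**Theorem 4.2.** *Let $T\ge A$. Under Assumption 3.1, there is an algorithm that does not know $\varepsilon$ and that satisfies, on every $\varepsilon$-instance,*
$$\mathbb E[\mathcal R(M,T)]\le\mathrm{poly}(d,H,\iota)\Big(\sqrt{AMT}+AM+\min\{\varepsilon MT,\,M\sqrt{AT}\}\Big).$$

### 4.2 Lower bound

Call a pair $(\mathcal M,\Pi)$ *small* if its models have rank at most $3$, its horizon is $O(\log(2MT))$, and $\log|\mathcal M|+\log|\Pi|=O(\log^3(2MT))$.

**Theorem 4.3.** *For all $M\ge1$, $T\ge A\ge2$ and $\varepsilon\ge0$, there is a small pair with at most $A$ actions per state such that every algorithm has, on some $\varepsilon$-instance,*
$$\mathbb E[\mathcal R(M,T)]=\Omega\Big(\sqrt{AMT}+AM+\min\{\varepsilon MT,\,M\sqrt{AT}\}\Big).$$

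For small pairs, the factor in Theorem 4.2 is polylogarithmic, so the bounds match up to logarithms.

For a single agent, the number of actions can be replaced by the *coverability*
$$\max_h\sum_{s\in\mathcal S_h}\sum_{a\in\mathcal D(s)}\max_\pi P^\pi(s_h=s,\,a_h=a).$$
Bounded coverability gives $\sqrt T$ regret with a Bellman-complete value class [Xie et al., 2023], and the Bellman backups of $\mathcal M$ generate such a class. One might therefore expect the same replacement to work in Theorem 4.1. It does not.

**Theorem 4.4.** *For all $M\ge1$ and $T\ge2$, there is a small pair whose models have coverability at most $3$ and at most $2\sqrt T$ actions per state, such that every algorithm has $\mathbb E[\mathcal R(M,T)]\ge\frac38M\sqrt T$ on some $0$-instance.*

In this construction the agents have the same latent dynamics and the same optimal policy. Only their representations differ.

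## 5 Conclusions

For low-rank MDPs under Assumption 3.1, a common near-optimal policy gives the full $\sqrt M$ gain in the leading term, even when the agents' representations are unknown and unrelated. The resulting rate can be attained without knowing $\varepsilon$. Under coverability alone, the worst-case gain disappears. We leave open adversarial initial states, realizability of the features alone, and the optimal powers of $d$ and $H$.

## References

- A. Agarwal, S. Kakade, A. Krishnamurthy, W. Sun. FLAMBE: Structural complexity and representation learning of low rank MDPs. *NeurIPS*, 2020.
- A. Agarwal, Y. Song, W. Sun, K. Wang, M. Wang, X. Zhang. Provable benefits of representational transfer in reinforcement learning. *COLT*, 2023.
- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, 2008.
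- Y. Cheng, S. Feng, J. Yang, H. Zhang, Y. Liang. Provable benefit of multitask representation learning in reinforcement learning. *NeurIPS*, 2022.
- A. Do, T. Nguyen-Tang, R. Arora. Multi-agent learning with heterogeneous linear contextual bandits. *NeurIPS*, 2023.
- A. Dubey, A. Pentland. Provably efficient cooperative multi-agent reinforcement learning with function approximation. arXiv:2103.04972, 2021.
- M. Dudík et al. Efficient optimal learning for contextual bandits. *UAI*, 2011.
- N. Duffield, C. Lund, M. Thorup. Learn more, sample less. *IEEE Trans. Inf. Theory*, 2005.
- N. Kallus, M. Uehara. Double reinforcement learning for efficient off-policy evaluation in Markov decision processes. *JMLR*, 2020.
- T. Kocák, G. Neu, M. Valko, R. Munos. Efficient learning by implicit exploration in bandit problems with side observations. *NeurIPS*, 2014.
- A. Krishnamurthy, A. Agarwal, J. Langford. PAC reinforcement learning with rich observations. *NeurIPS*, 2016.
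- J. Kwon, Y. Efroni, C. Caramanis, S. Mannor. RL for latent MDPs: Regret guarantees and a lower bound. *NeurIPS*, 2021.
- S. Labbi, D. Tiapkin, L. Mancini, P. Mangold, E. Moulines. Federated UCBVI: Communication-efficient federated regret minimization with heterogeneous agents. *AISTATS*, 2025.
- Z. Liang, H. Zhang, L. Xue. Provably efficient federated reinforcement learning with linear function approximation and logarithmic communication cost. arXiv:2609.00193, 2026.
- Q. Liu, A. Chung, C. Szepesvári, C. Jin. When is partially observable reinforcement learning not scary? *COLT*, 2022.
- J. Patarin. The "coefficients H" technique. *SAC*, 2008.
- C. Rhee, P. Glynn. Unbiased estimation with square root convergence for SDE models. *Oper. Res.*, 2015.
- A. Sekhari, C. Dann, M. Mohri, Y. Mansour, K. Sridharan. Agnostic reinforcement learning with low-rank MDPs and rich observations. *NeurIPS*, 2021.
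- T. Xie, D. Foster, Y. Bai, N. Jiang, S. Kakade. The role of coverage in online reinforcement learning. *ICLR*, 2023.
- C. Zhang, Z. Wang. Provably efficient multi-task reinforcement learning with model transfer. *NeurIPS*, 2021.
- R. Zhou, R. Wang, S. Du. Horizon-free and variance-dependent reinforcement learning for latent Markov decision processes. *ICML*, 2023.

## A Proof of Upper Bound

We use the following inequalities, valid for $a,b\ge0$ and $|\xi|\le1$:
$$a\le2b+2(\sqrt a-\sqrt b)^2,\qquad |a-b||\xi|\le2(\sqrt a-\sqrt b)^2+b\xi^2.\tag{5}$$
The second follows from $|a-b|\le(\sqrt a-\sqrt b)^2+2\sqrt b\,|\sqrt a-\sqrt b|$. Taking marginals decreases the Hellinger distance, so
$$\sum_s\Big(\sqrt{\mu_P^\pi(s)}-\sqrt{\mu_Q^\pi(s)}\Big)^2\le H\,\mathrm{Hel}^2(P^\pi,Q^\pi).\tag{6}$$

### A.1 Proof of Lemma 4.1

Write $\mu^\sigma=\mu_P^\sigma$ and $w=w^\pi(\sigma,s)$. Define
$$\xi(s)=\mathbb E_P[r+\hat V^\pi(s')\mid s,\pi(s)]-\hat V^\pi(s).$$
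This is the difference between the expectations of a $[0,1]$-valued function under $P(\cdot\mid s,\pi(s))$ and $\hat P(\cdot\mid s,\pi(s))$. Hence $|\xi(s)|\le1$, and $\xi(s)^2$ is at most the squared Hellinger distance between these laws. Lemma C.1 gives
$$\sum_s\hat\mu^\pi(s)\xi(s)^2\le4H\,\mathrm{Hel}^2(P^\pi,\hat P^\pi).\tag{7}$$

*Bias.* Telescoping gives $V^\pi-\hat V^\pi(s_1)=\sum_s\mu^\pi(s)\xi(s)$. The weight vanishes unless $\sigma(s)=\pi(s)$, and
$$\mathbb E_\sigma[w\hat\mu^\sigma(s)]=\hat\mu^\pi(s)-\frac{\gamma\hat\mu^\pi(s)}{p(\mathcal N^\pi(s))+\gamma}\le\hat\mu^\pi(s).\tag{8}$$
Therefore
$$|\mathbb EY^\pi-V^\pi|\le\sum_s\mathbb E_\sigma\big[w\,|\mu^\sigma-\hat\mu^\sigma|\big]|\xi|+\sum_s|\mu^\pi-\hat\mu^\pi||\xi|+\gamma G^\pi .$$
Let $X$ be the second term of $\Delta^\pi$ in (3). By (5)–(8), the two sums total at most $2X+10H\,\mathrm{Hel}^2(P^\pi,\hat P^\pi)\le10H\Delta^\pi$.

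*Variance.* Each residual in (2) lies in $[-1,1]$. By Cauchy–Schwarz, (5) and $w\le1/\gamma$,
$$\mathrm{Var}(Y^\pi)\le H\sum_s\mathbb E_\sigma[\mu^\sigma w^2]\le2H\sum_s\mathbb E_\sigma[\hat\mu^\sigma w^2]+2HX/\gamma .$$
The last sum is at most $G^\pi$, by (8) and $w\le1/(p(\mathcal N^\pi(s))+\gamma)$.

*Averages.* Fix $s$ and $a$. List the policies in $\mathcal B$ with $\pi(s)=a$ in decreasing order of $\hat\mu^\pi(s)$. The $i$-th has $p(\mathcal N^\pi(s))\ge i/|\mathcal B|$, so
$$\mathbb E_{\pi\sim p}\frac{\mathbb 1[\pi(s)=a]}{p(\mathcal N^\pi(s))+\gamma}\le\int_0^1\frac{dx}{x+\gamma}\le\log(1+AT)\le\iota.\tag{9}$$
Summing over $a$ and using Lemma C.3 in each layer gives
$$\mathbb E_\pi G^\pi\le A\iota\sum_s\max_\pi\hat\mu^\pi(s)\le dHA\iota .$$
Taking $a=\sigma(s)$ in (9) gives $\mathbb E_\pi w^\pi(\sigma,s)\le\iota$. With (6), this yields $\mathbb E_\pi\Delta^\pi\le(1+H\iota)\,\mathbb E_\pi\mathrm{Hel}^2(P^\pi,\hat P^\pi)$. ∎

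### A.2 Proof of Lemma 4.2

For models $Q,Q'$, define
$$f_{Q,Q'}(s)=\min\Big\{1,\sum_{a\in\mathcal D(s)}\mathrm{Hel}^2\big(Q(\cdot|s,a),Q'(\cdot|s,a)\big)\Big\},\qquad F^\pi(Q,Q')=\sum_s\mu_Q^\pi(s)f_{Q,Q'}(s).$$
Since $\mathrm{Hel}^2\le2$, Lemma C.1 gives
$$\mathrm{Hel}^2(P^\pi,Q^\pi)\le2HF^\pi(P,Q).\tag{10}$$

**The routine Explore.** Start with $\mathcal C_1=\mathcal M$. In iteration $j=1,\dots,J$:

1. Choose $(\pi_j,Q_j,Q_j')\in\Pi\times\mathcal C_j^2$ to maximize $F^\pi(Q,Q')$. Call the maximum $F_j$.
2. For each $h\in[H]$, play one episode of $\pi_j$ with a uniformly random action at step $h$.
3. Let $\mathcal C_{j+1}$ contain the models of $\mathcal C_j$ whose log-likelihood on the routine's data is within $2\iota$ of the maximum over $\mathcal M$.

Return any $\tilde P\in\mathcal C_{J+1}$. If a set becomes empty, continue arbitrarily.

*Step 1: bounding $F^\pi(P,\tilde P)$.* Work on the event of Lemma C.2. Then $P\in\mathcal C_j$ for all $j$. For $Q\in\mathcal C_j$, the squared Hellinger distances from $P$ over the episodes of earlier iterations sum to at most $4\iota$. By Lemma C.1 and the uniform action,
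$$\sum_{i<j}\sum_{s\in\mathcal S_h}\mu_P^{\pi_i}(s)f_{P,Q}(s)\le16A\iota\quad\text{for each }h.$$
Let $g_j=(f_{P,Q_j}+f_{P,Q_j'})/2$ and $\Gamma^h_{ij}=\sum_{s\in\mathcal S_h}\mu_P^{\pi_i}(s)g_j(s)$. The matrix $\Gamma^h$ has rank at most $d$ and entries in $[0,1]$. Lemma C.4 gives $\sum_j\Gamma^h_{jj}\le34dA\iota^2$.

The triangle inequality gives $f_{Q_j,Q_j'}\le4g_j$. By (5), (6) and (10),
$$F_j\le8\sum_h\Gamma^h_{jj}+2H\,\mathrm{Hel}^2(P^{\pi_j},Q_j^{\pi_j})\le16H^2\sum_h\Gamma^h_{jj}.$$
Both $P$ and $\tilde P$ belong to every $\mathcal C_j$. Consequently
$$F:=\max_{\pi\in\Pi}F^\pi(P,\tilde P)\le\frac1J\sum_jF_j\le\frac{544\,dH^3A\iota^2}{J}.\tag{11}$$

*Step 2: moving the maximum inside the sum.* Put $Q=\tilde P$. Let $\mu_k^\pi$ be the visiting probabilities when steps $1,\dots,k$ follow $P$ and later steps follow $Q$. For $s\in\mathcal S_h$,
$$\Big(\sqrt{\mu_P^\pi(s)}-\sqrt{\mu_Q^\pi(s)}\Big)^2\le H\sum_{k<h}\Big(\sqrt{\mu_k^\pi(s)}-\sqrt{\mu_{k-1}^\pi(s)}\Big)^2.$$
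Let $b(u,s')=\max_a(\sqrt{P(s'|u,a)}-\sqrt{Q(s'|u,a)})^2$. Let $Q^\pi(s\mid s')$ be the probability of reaching $s$ from $s'$ under $Q$ and $\pi$. Because $(\sqrt{\sum x_i}-\sqrt{\sum y_i})^2\le\sum(\sqrt{x_i}-\sqrt{y_i})^2$, the $k$-th summand is at most
$$\sum_{u\in\mathcal S_k}\sum_{s'\in\mathcal S_{k+1}}\mu_P^\pi(u)\,b(u,s')\,Q^\pi(s\mid s').$$
Both models have rank at most $d$, so Lemma C.3 gives
$$\sum_{s\in\mathcal S_h}\max_\pi Q^\pi(s\mid s')\le d,\qquad \sum_{s'}b(u,s')\le2d\,f_{P,Q}(u),\qquad \sum_{u\in\mathcal S_k}\max_\pi\mu_P^\pi(u)f_{P,Q}(u)\le dF.$$
For the middle bound, the sum is at most $\sum_a\mathrm{Hel}^2(P(\cdot|u,a),Q(\cdot|u,a))$. It is also at most $\sum_{s'}\big(\max_aP(s'|u,a)+\max_aQ(s'|u,a)\big)\le2d$.

Summing over $k$ and $h$, and adding (10), gives $\rho(P,Q)\le(2d^3H^3+2H)F\le4d^3H^3F$. The claim follows from (11). ∎

### A.3 Proof of Lemma 4.3

The expectation follows by integration. Put $U=M\eta$, so that $v_m\le U$. A sum $S$ of independent Bernoulli variables satisfies each of $S\le2\mathbb ES+\iota$ and $S\ge\mathbb ES/2-\iota$ with probability at least $1-e^{-\iota}$.

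If $\tilde x_m\ge4v_m$, then $x_m\ge\tilde x_m/4\ge u_m$. Thus $Z\le4\sum_mx_m+U\cdot\#\{m:u_m\le x_m\}$. The count has mean at most $\sum_mx_m/U$, which gives the first inequality.

If $x_m\ge9v_m$, then $\tilde x_m\ge4x_m/9\ge4v_m$. Divide the agents into three groups.

- Each agent with $x_m\ge9U$ contributes at least $4x_m/9$ to $Z$.
- Each agent with $9\eta\le x_m<9U$ contributes at least $U$ when $u_m\le x_m/9$. These events are independent and have probabilities $x_m/(9U)$.
- The remaining $x_m$ sum to at most $9U$.

Hence $Z\ge\frac1{18}(\sum_mx_m-9U)-\iota U$, which gives the second inequality. ∎

### A.4 Proof of Theorem 4.1

**Proposition A.1.** *Consider a pass of length at most $T$. With conditional probability at least $1-4M\delta$, it certifies at least half of $\mathcal B$, and $|\bar Y^\pi-\bar V^\pi|\le\lambda\eta$ for every certified $\pi$.*

*Proof.* The length condition implies $\eta\ge1/T$ and $J\le T$. Write $\Delta_m^\pi=\Delta_m^\pi(P_m,\hat P_m)$.

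By Lemma C.2, except with probability $M\delta$, every agent has $\mathbb E_{\pi\sim p}\mathrm{Hel}^2(P_m^\pi,\hat P_m^\pi)\le2\eta$. Lemma 4.1 and Markov's inequality then show that at least half of $\mathcal B$ satisfies both
$$\sum_m\Delta_m^\pi\le16H\iota M\eta\quad\text{and}\quad\sum_mG_m^\pi\le4dHA\iota M.\tag{12}$$

By Lemma 4.2, except with probability $M\delta$, we have $\Delta_m^\pi(P_m,\tilde P_m)\le v_m$ for all $m$ and $\pi$. The numbers $x_m=\Delta_m^\pi$ are fixed before the thresholds are drawn. By the triangle inequality, Lemma 4.3 applies to each $\pi$, with total failure probability at most $\delta$. So every policy satisfying (12) is certified, and every certified policy has
$$\frac1M\sum_m\Delta_m^\pi\le1773\,H\iota\eta .$$

For a certified policy, Lemma 4.1 bounds the average bias by $17734\,dH^2\iota\eta$ and the average variance by $3554\,dH^2A\iota$. The Evaluate step uses at least $A/\eta^2$ conditionally independent episodes, and $|Y^\pi-\mathbb EY^\pi|\le2HA/\eta$. By Bernstein's inequality, except with probability $\delta$, every certified $\bar Y^\pi$ is within $87\sqrt d\,H\iota\eta$ of its mean. The total error is at most $\lambda\eta$. ∎

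At most $T$ passes are completed, so failures add $O(1)$ to the expected regret. We bound the regret incurred before any failure.

Let $\pi^\dagger$ maximize $\bar V^\pi$ over $\Pi$. Playing it throughout has regret at most $\varepsilon MT$ in the original scale, so it remains to bound the regret against $\pi^\dagger$. By Proposition A.1, each completed phase evaluates all of $\Pi_k$ to accuracy $\lambda\eta_k$, where $\eta_k=2^{-k}$. Hence $\pi^\dagger$ is never deleted, and $\bar V^{\pi^\dagger}-\bar V^\pi\le8\lambda\eta_k$ for all $\pi\in\Pi_k$.

A pass in phase $k$ lasts at most $4H\kappa A/\eta_k+A/(M\eta_k^2)$ rounds. A round in which all agents draw from $p$ costs at most $8\lambda\eta_kM$ in expectation. Each episode of Explore adds at most $1$. By Lemma 4.3, a pass has at most $H(M+\kappa A\iota/\eta_k)$ such episodes in expectation. Thus, for some $K_0=O(R\lambda H\kappa)=O(d^5H^9\iota^4)$, phase $k$ has
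$$\text{expected cost}\le K_0\Big(AM+\frac A{\eta_k}\Big),\qquad \text{length}\le K_0\Big(\frac A{\eta_k}+\frac A{M\eta_k^2}\Big).\tag{13}$$

Phase $k\ge2$ starts only if $1/\eta_{k-1}\le T$ and $A/(M\eta_{k-1}^2)\le T$. There are therefore $O(\iota)$ phases, and each has $A/\eta_k\le2\sqrt{AMT}+2A$. Sum (13) and multiply by $H$ to undo the rescaling. ∎

### A.5 Proof of Theorem 4.2

Below, $K$ denotes a factor polynomial in $d,H,\iota$ that may change between occurrences. All subroutines use the same $\iota$. Their failure probabilities total $O(MT\delta)$, which again adds $O(1)$ to the regret. Let $\varepsilon_0\le\varepsilon$ be the minimum in Definition 3.1 for the rescaled rewards.

A *run to accuracy $\alpha\le1$* executes Algorithm 1 through the first phase with $4\lambda\eta_k\le\alpha$. It returns the policy with the largest estimate, together with that estimate. The policy's average value and its estimate are both within $\alpha$ of $\max_\Pi\bar V^\pi$. By (13), the run takes at most $K(A/\alpha+A/(M\alpha^2))$ rounds and costs at most $K(AM+A/\alpha)$ against $\pi^\dagger$. A *solo run* is the case of one agent with the class $\Pi_{\mathcal M}$.

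For $\alpha=1/2,1/4,\dots$, execute the following stage.

1. Run the group to accuracy $\alpha'=\max\{\alpha/\sqrt M,\alpha^2\}$ and obtain $\hat\pi$. Put $x_m=V_m^\star-V_m^{\hat\pi}$.
2. Draw $v_m$ as in Lemma 4.3 with $\eta=\alpha$. In a window of $\lceil KA/\alpha^2\rceil$ rounds, agent $m$ makes a solo run to accuracy $\min\{1,v_m/2\}$ and then plays $\hat\pi$. The window is long enough to leave $\lceil2\iota/\alpha^2\rceil$ episodes of $\hat\pi$. By Hoeffding's inequality, these estimate $V_m^{\hat\pi}$ to within $\alpha/2$.
3. Let $\tilde x_m$ be the positive part of the estimate of $V_m^\star$ minus that of $V_m^{\hat\pi}$. If the score (4) exceeds $13\iota M\alpha$, stop collaborating. Each agent then runs Algorithm 1 alone with $\Pi_{\mathcal M}$ until round $T$.

Since $|\tilde x_m-x_m|\le v_m$, Lemma 4.3 applies. A completed stage lasts between $A/\alpha^2$ and $KA/\alpha^2$ rounds. So there are $O(\iota)$ stages, and each one that starts has $\alpha\ge\frac12\sqrt{A/T}$.

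The solo runs in a stage cost at most $K(AM+A/\alpha)$ in expectation, by Lemma 4.3. Also $M\varepsilon_0\le\sum_mx_m\le M(\varepsilon_0+\alpha')$. A stage that occupies $n$ rounds therefore costs $\varepsilon_0Mn$ plus an expected amount of at most
$$K\big(AM+A\sqrt M/\alpha\big)\le K\big(AM+\sqrt{AMT}\big).$$

If a stage starts, then $\varepsilon_0\le522\iota\alpha$. This is trivial for the first stage. For later stages it follows from Lemma 4.3, because the previous score did not exceed its threshold. Since $n\le\min\{T,KA/\alpha^2\}$,
$$\varepsilon_0Mn\le K\min\{\varepsilon MT,\,M\sqrt{AT}\}.$$

If collaboration stops, Lemma 4.3 gives $\sum_mx_m\ge2M\alpha$, so $\varepsilon_0\ge\alpha\ge\frac12\sqrt{A/T}$. The remaining regret is at most $KM\sqrt{AT}\le2K\min\{\varepsilon MT,M\sqrt{AT}\}$. Summing over the stages completes the proof. ∎

## B Proof of Lower Bound

**Lemma B.1.** *Let $A\ge2$ be a power of two, $q\in(0,1]$, $n=\lfloor A/q\rfloor$, $N=Mn$ and $J=\lceil2\log_2N\rceil+4$. There is a pair $(\mathcal M,\Pi)$ with rank at most $3$, at most $A$ actions per state, $H=J+2$ and $\log|\mathcal M|+\log|\Pi|=O(J^3)$, such that every algorithm has, on some $0$-instance,*
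$$\mathbb E[\mathcal R(M,T)]\ge\tfrac34\,qM\min\{T,n\}.$$

*Proof.* Let $\mathbb F$ be the field with $2^{3J}$ elements. The values of a uniformly random polynomial of degree less than $J$ over $\mathbb F$ are uniform and $J$-wise independent. Draw the following independently:

- a function $\zeta:\mathbb F\to[A]$, given by $\log_2A$ fixed bits of such a polynomial;
- a uniform combination $z\in\{0,1\}^J$;
- such a polynomial $\psi_{m,j}$ for each agent $m$ and each $j\in[J]$.

**The instance.** The first step has one action. With probability $1-q$ it leads to a chain of null states, each with one action and no reward. Otherwise it leads to a *gate* state $x$, uniform in $\mathbb F$, which has $A$ actions.

The gate is followed by $J$ lock layers, each with states $(x,y)\in\mathbb F^2$ and two actions. For agent $m$, a state in lock layer $j$ is *good* if $y=\psi_{m,j}(x)$ and *bad* otherwise.

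- At the gate state $x$, action $\zeta(x)$ leads to a uniform good state.
- At a good state of layer $j<J$, action $z_j$ leads to a uniform good state of the next layer.
- Every other choice at the gate or in a layer $j<J$ leads to a uniform bad state of the next layer.
- In layer $J$ the episode ends in a single terminal state. The reward is $1$ for action $z_J$ at a good state. All other rewards are $0$.

Each step uses at most three next-state distributions. Let $\mathcal M$ contain all such models. Let $\Pi$ contain, for each $(\zeta,z)$, the policy that plays $\zeta(x)$ and then $z$. The stated size bounds hold. The policy for the true $(\zeta,z)$ has value $q$ and is optimal for every agent.

**No reward is found.** We compare transcript probabilities, as in Patarin [2008]. Consider $n$ rounds, extending the algorithm arbitrarily if $T<n$. In the *reference* environment the first step is unchanged, every lock state is uniform on $\mathbb F^2$, and there are no rewards. Its transcript is independent of $(\zeta,z)$.

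An episode *enters* if it plays $\zeta(x)$ at the gate. Call a transcript together with $(\zeta,z)$ *regular* if:

1. no agent sees the same $x$ twice in one layer;
2. no episode plays the whole combination $z$;
3. each agent has fewer than $J$ entering episodes.

Under the reference, condition 1 fails with probability at most $(J+1)N^2/|\mathbb F|$, and condition 2 fails with probability at most $N2^{-J}$. By the $J$-wise independence of $\zeta$, the probability that condition 1 holds and condition 3 fails is at most $M\binom nJ(q/A)^J\le M/J!$.

Fix a regular reference transcript and $(\zeta,z)$. The actions determine which of its lock states must be good and which must be bad. The algorithm's action probabilities are the same in both environments. So the ratio of the true probability of this transcript to its reference probability is
$$\mathbb E_\psi\Bigg[\prod_{\text{good}}|\mathbb F|\,\mathbb 1[y=\psi_{m,j}(x)]\prod_{\text{bad}}\frac{|\mathbb F|}{|\mathbb F|-1}\,\mathbb 1[y\ne\psi_{m,j}(x)]\Bigg].$$
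Each polynomial has fewer than $J$ good constraints, and all its evaluation points are distinct. The first product therefore has mean $1$. Conditionally on the good constraints, each bad constraint fails with probability $1/|\mathbb F|$. The ratio is thus at least $1-NJ/|\mathbb F|$.

Summing over regular transcripts, the true probability that anyone receives a reward in $n$ rounds is at most
$$\frac{(J+1)N^2+NJ}{2^{3J}}+\frac N{2^J}+\frac M{J!}\le\frac1{4N}\le\frac q4 .$$
Here we used $2^J\ge16N^2$, $J!\ge2^{J-1}$ and $N\ge1/q$. Each episode in these rounds has expected regret at least $3q/4$, on average over the random instance. Some instance attains the claimed bound. ∎

### B.1 Proof of Theorem 4.3

We use the following consequence of Auer et al. [2002, Theorem A.2]. Take $A\ge2$ Bernoulli arms of mean $1/2$, and raise the mean of a uniformly chosen arm by $g$. For $n\ge A$ pulls and $g\le\frac14\sqrt{A/n}$, every algorithm has expected regret at least $gn/5$. These bandits are MDPs with $H=d=1$ and $|\mathcal M|,|\Pi|\le A$.

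- Give all agents the same good arm, with $g=\frac14\sqrt{A/(MT)}$. A single player with $MT$ pulls can simulate the group, so the regret is $\Omega(\sqrt{AMT})$.
- Give the agents independent good arms, with $g=\min\{\varepsilon,\frac14\sqrt{A/T}\}$. This is an $\varepsilon$-instance. A player facing one agent's bandit can simulate the other agents, so each agent has regret at least $gT/5$.
- Apply Lemma B.1 with $q=1$ and the largest power of two not exceeding $A$. This gives $\Omega(AM)$.

The largest of the three bounds is at least a third of their sum. ∎

### B.2 Proof of Theorem 4.4

Let $A$ be the least power of two that is at least $\sqrt T$, so that $2\le A\le2\sqrt T$. Apply Lemma B.1 with $q=1/A$. Then $n=A^2\ge T$, and the regret is at least $\frac34MT/A\ge\frac38M\sqrt T$.

The sum defining coverability equals $1$ in the first layer and $1-q+qA\le2$ in the gate layer. In each lock layer it is at most $1-q+4q\le3$. ∎

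## C Supporting Lemmas

**Lemma C.1.** *For a possibly randomized Markov policy $\pi$, let $e_h=\mathbb E_{P^\pi}\mathrm{Hel}^2(P(\cdot|s_h,a_h),Q(\cdot|s_h,a_h))$. Then*
$$\tfrac14\max_he_h\le\mathrm{Hel}^2(P^\pi,Q^\pi)\le H\sum_he_h .$$

*Proof.* Let $W_h$ be the law of an episode that follows $P$ in steps $1,\dots,h$ and $Q$ afterwards. Then $\mathrm{Hel}^2(W_h,W_{h-1})=e_h$, and the upper bound follows from the triangle inequality. Both $W_h$ and $W_{h-1}$ are within distance $\mathrm{Hel}(P^\pi,Q^\pi)$ of $W_0=Q^\pi$, by data processing. This gives the lower bound. ∎

**Lemma C.2.** *Let episodes be drawn from $P\in\mathcal M$ with adaptively chosen policies $\pi_i$, and let $\mathcal L_t$ be the log-likelihood of the first $t$ episodes. With probability at least $1-\delta$, for all $t$ and $Q\in\mathcal M$,*
$$\mathcal L_t(Q)-\mathcal L_t(P)\le2\iota-\sum_{i\le t}\mathrm{Hel}^2(P^{\pi_i},Q^{\pi_i}).$$
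*If the policies are drawn independently from $p$, the same holds with each summand replaced by $\mathbb E_{\pi\sim p}\mathrm{Hel}^2(P^\pi,Q^\pi)$.*

*Proof.* The square root of one episode's likelihood ratio has conditional mean $1-\mathrm{Hel}^2/2\le\exp(-\mathrm{Hel}^2/2)$. Apply Ville's inequality to the resulting supermartingale, and take a union bound over $Q$. For the last claim, include the drawn policy in the observation. ∎

**Lemma C.3** (Barycentric spanner [Awerbuch and Kleinberg, 2008]). *A finite family of vectors contains a basis of its span in which every member has coefficients in $[-1,1]$. Consequently, if nonnegative vectors $\mu_i$ span at most $d$ dimensions and $g\ge0$, then*
$$\sum_s\max_i\mu_i(s)g(s)\le d\max_i\sum_s\mu_i(s)g(s).$$

*Proof.* Choose a basis of maximum absolute determinant and apply Cramer's rule. For nonnegative vectors, the sum of this basis dominates every member entrywise. ∎

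The last lemma is a version of the $\ell_1$ pigeonhole bound of Liu et al. [2022]. We give a direct proof.

**Lemma C.4.** *Let $\Gamma\in[0,1]^{J\times J}$ have rank at most $d$, and suppose that $\sum_{i<j}\Gamma_{ij}\le\beta$ for every $j$. Then*
$$\sum_j\Gamma_{jj}\le2(\beta+1)\,d\log(1+dJ).$$

*Proof.* Let $r$ be the rank, which we may assume is positive. Lemma C.3, applied to the rows, gives $\Gamma_{ij}=\langle x_i,y_j\rangle$ with $x_i,y_j\in[-1,1]^r$. Define the convex bodies
$$B_j=[-1/r,1/r]^r+\sum_{i<j}[-x_i,x_i].$$
Every $z\in B_j$ has $|\langle z,y_j\rangle|\le\beta+1$. If $\Gamma_{jj}>0$, each chord of $B_j$ parallel to $x_j$ therefore has length at most $2(\beta+1)\|x_j\|/\Gamma_{jj}$. Passing to $B_{j+1}$ lengthens the chord by $2\|x_j\|$. Hence
$$\mathrm{vol}(B_{j+1})\ge\Big(1+\frac{\Gamma_{jj}}{\beta+1}\Big)\mathrm{vol}(B_j).$$
On the other hand, $\mathrm{vol}(B_{J+1})\le(1+rJ)^r\,\mathrm{vol}(B_1)$. Take logarithms and use $\log(1+x)\ge x/2$ on $[0,1]$. ∎
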